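\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\PPst}[2]{\mathbb{P}\left\{{#1}\ \middle|\ {#2}\right\}}
\newcommand{\quant}{\mathsf{Q}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\dtv}{\mathsf{d}_{\mathsf{TV}}}
\newcommand{\wt}{\tilde{w}}

\title{A Short Proof of Conformal Coverage\\ Beyond Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonexchangeable conformal prediction builds prediction sets from fixed weights
and one random swap of the data. Barber, Cand\`es, Ramdas, and Tibshirani showed
that, for any data distribution and any fitting algorithm, it loses no more
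coverage than a weighted sum of total variation distances. Their proof
introduces an auxiliary quantile, compares it with the quantile that the method
computes, and bounds the weight of the points that exceed it. We prove the same
theorem without the auxiliary quantile or either statement about it. The set of
swaps on which the method fails is bounded directly, in one line, using only the
failure of its lowest-ranked member. The same set gives short proofs of the
companion bounds on overcoverage and under Huber contamination.
\end{abstract}

\section{Introduction}

A prediction set is useful only if we know how often it contains the truth.
Conformal prediction \citep{vovk2005algorithmic} answers this question for
exchangeable data. For example, take a fitted model and $n$ held-out residuals.
A new residual that is exchangeable with these is no more likely than any of
them to be unusually large, and this yields a set with coverage at least
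$1-\alpha$.

\subsection{Coverage without exchangeability}

When the data drift, one would like to discount old observations, both in
fitting the model and in calibrating it. \citet{barber2023conformal} showed how
to do so. Their method gives data point $i$ a weight $\wt_i$, and exchanges the
test point with a randomly chosen point before fitting. Their main theorem says
that
\[
\PP{\textnormal{noncoverage}} \leq \alpha +
\sum_{k=1}^n \wt_k\cdot\dtv\big(R(Z),R(Z^k)\big),
\]
where $R(Z)$ is the residual vector of the data, and $R(Z^k)$ is the residual
vector after the test point changes places with point $k$.

\subsection{Our contributions}

We give a simpler proof of this theorem in its full generality. The idea can be
stated in a few sentences. Fix a residual vector, and let $B$ be the set of
positions at which the test point would not be covered. Put the test point at
the position in $B$ with the smallest residual. The data points occupying $B$
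then all have residuals at least as large as that of the test point. Since
coverage fails, their total weight is at most $\alpha$. They include the test
point, which is the heaviest of all, so $B$ itself has weight at most $\alpha$.
Averaging over the swap, as in \citet{barber2023conformal}, finishes the proof.

The complete argument is in Section~\ref{sec:proof}. It uses the definitions of
a quantile and of total variation distance, and no outside result. As
by-products, the appendices give short proofs of the other two guarantees for
nonexchangeable conformal prediction in \citet{barber2023conformal}.

\section{Background and related work}\label{sec:background}

We review the existing routes to the theorem, and then the ideas that our proof
borrows. Numbered references to \citet{barber2023conformal} follow the arXiv
version.

\paragraph{Proofs through an auxiliary threshold.}
The original proof \citep[Section 6.2]{barber2023conformal} shows that the
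method is at least as conservative as a second rule with a different threshold,
and then analyzes that rule. We outline it in Section~\ref{sec:old}.
\citet{farinhas2024nonexchangeable} adapt this technique to monotone losses in
the split setting. \citet[Appendix A.4]{liu2026calqa} use a compact form of the
threshold argument for a vector of scores, in which the weight above the
threshold is read off from the definition of a quantile.

\paragraph{Proofs through hypothesis testing.}
\citet{barber2025unifying} recover the guarantee from a general theorem about
p-values computed given partial information on the data. One chooses this
information and a conditional law, invokes the validity of the resulting
p-value, and relates that p-value to the method. Their framework covers many
other methods as well, which our argument does not.

\paragraph{Further related work.}
The inequality behind weighted p-values is that of
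\citet[Lemma A.1]{harrison2012conservative}. It is cited in the original proof,
and \citet{ramdas2023permutation} use it for permutation tests with nonuniformly
drawn permutations. See \citet[Chapter 7]{angelopoulos2024theoretical} for a
textbook account of weighted conformal methods.

Considering the least extreme rejected outcome is a standard way to show that a
discrete p-value is valid, and we claim no credit for that device. Moreover,
\citet[Appendix E.2]{barber2023conformal} prove their \emph{upper} bound on
coverage by describing the coverage event exactly and choosing the covered index
with the largest residual. That argument is the closest precedent for ours. Our
observation is that the opposite choice, with the swap applied to the failure
set itself, proves the lower bound outright.

\section{Nonexchangeable conformal prediction}\label{sec:method}

We now define the method of \citet{barber2023conformal}. Let
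$Z=(Z_1,\dots,Z_{n+1})$ have an arbitrary joint distribution, where
$Z_i=(X_i,Y_i)\in\mathcal{X}\times\R$ and $Z_{n+1}$ is the test point. For
$k\in[n+1]=\{1,\dots,n+1\}$, let $\pi_k$ be the permutation that exchanges $k$
and $n+1$, and put $Z^k=(Z_{\pi_k(1)},\dots,Z_{\pi_k(n+1)})$. Thus
$\pi_k^{-1}=\pi_k$ and $Z^{n+1}=Z$.

\paragraph{Weighted quantiles.}
Fix $\alpha\in[0,1)$ and $w_1,\dots,w_n\in[0,1]$, set $w_{n+1}=1$, and write
\[
\wt_i=\frac{w_i}{w_1+\dots+w_{n+1}},\qquad
\wt(S)=\sum_{i\in S}\wt_i \quad\textnormal{for } S\subseteq[n+1].
\]
For a finitely supported distribution $P$ on $(-\infty,+\infty]$, the quantile
$\quant_{1-\alpha}(P)$ is the first atom at which the cumulative mass reaches
$1-\alpha$. It lies below $s\in\R$ exactly when the atoms below $s$ have mass at
least $1-\alpha$, that is,
\begin{equation}\label{eqn:quantile}
s>\quant_{1-\alpha}(P) \iff P\big([s,+\infty]\big)\leq\alpha.
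\end{equation}

\paragraph{Full conformal.}
Fix tags $t_1,\dots,t_{n+1}$, and let $\alg$ be any algorithm, symmetric or not,
that turns a sequence of tagged data points into a function
$\muh:\mathcal{X}\to\R$. For a candidate response $y$, set $Y^y_i=Y_i$ for
$i\leq n$ and $Y^y_{n+1}=y$, and define
\[
\muh^{y,k}=\alg\big((X_{\pi_k(j)},Y^y_{\pi_k(j)},t_j):j\in[n+1]\big),
\qquad R^{y,k}_i=\big|Y^y_i-\muh^{y,k}(X_i)\big|.
\]
Draw $K$ independently of $Z$ with $\PP{K=k}=\wt_k$. Writing $\delta_a$ for the
point mass at $a$, the method returns
\begin{equation}\label{eqn:full}
\Ch_n(X_{n+1})=\left\{y : R^{y,K}_{n+1}\leq
\quant_{1-\alpha}\left(\sum_{i=1}^{n+1}\wt_i\cdot\delta_{R^{y,K}_i}\right)\right\}.
\end{equation}

\paragraph{Split conformal.}
Here $\alg$ always returns one pre-fitted function $\muh$. The method is usually
written with the last atom in \eqref{eqn:full} placed at $+\infty$. This does
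not change the mass at or above $R^{y,K}_{n+1}$, so by \eqref{eqn:quantile} it
gives the same set. Split conformal is therefore an instance
of~\eqref{eqn:full}.

\section{Theory}

For a data sequence $z=((x_1,y_1),\dots,(x_{n+1},y_{n+1}))$, define
$R(z)\in\R^{n+1}$ by
\[
R(z)_i=|y_i-\muh(x_i)|,\qquad\textnormal{where }
\muh=\alg\big((x_j,y_j,t_j):j\in[n+1]\big).
\]
As usual, $R$ is taken to be measurable. For random vectors $U$ and $V$, let
$\dtv(U,V)=\sup_A|\PP{U\in A}-\PP{V\in A}|$, with $A$ ranging over Borel sets.

\subsection{Lower bounds on coverage}

The following is the main result of \citet{barber2023conformal}.

\begin{theorem}[{\citealp[Theorem 2]{barber2023conformal}}]\label{thm:main}
For any distribution of $Z$ and any algorithm $\alg$, the set \eqref{eqn:full}
satisfies
\[
\PP{Y_{n+1}\in\Ch_n(X_{n+1})}\geq 1-\alpha-
\sum_{k=1}^n\wt_k\cdot\dtv\big(R(Z),R(Z^k)\big).
\]
In particular, this holds for nonexchangeable split conformal.
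\end{theorem}

\subsection{Upper bounds on coverage}

In the absence of ties there is a bound in the other direction, which we prove
in Appendix~\ref{app:upper}.

\begin{theorem}[{\citealp[Theorem 3]{barber2023conformal}}]\label{thm:upper}
If the residuals $R^{Y_{n+1},K}_i$, $i\in[n+1]$, are almost surely distinct,
then
\[
\PP{Y_{n+1}\in\Ch_n(X_{n+1})}< 1-\alpha+\wt_{n+1}+
\sum_{k=1}^n\wt_k\cdot\dtv\big(R(Z),R(Z^k)\big).
\]
\end{theorem}

\subsection{Remarks on the theorems}

\paragraph{Generality.}
The proof of Theorem~\ref{thm:main} needs no special treatment of ties or zero
weights. It only compares residuals with one another, so it applies unchanged to
any real-valued score on any response space. It also covers randomized
algorithms, provided that $K$ is independent of the data and the seed jointly.

\paragraph{The condition on the weights.}
The assumption $w_i\leq1$ enters that proof once, and it cannot be dropped. Run
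split conformal on i.i.d.\ data with continuous residuals, taking $n=1$,
$w_1=2$, and $\alpha=1/3$. The total variation term is zero. Yet coverage fails
whenever the test residual is the larger of the two, which has
probability~$1/2$.

\section{Proofs}

We first outline the earlier argument for comparison. Our proof does not depend
on this outline.

\subsection{Background: the proof by an auxiliary quantile}\label{sec:old}

In \eqref{eqn:full}, the weights follow the data points through the swap. As a
function of $r=R(Z^K)$, the threshold is therefore different for each value of
$K$. \citet{barber2023conformal} deal with this by introducing a common
threshold, $q(r)=\quant_{1-\alpha}(\sum_j\wt_j\cdot\delta_{r_j})$, and arguing
as follows.
\begin{enumerate}
\item[(a)] Noncoverage is unaffected by moving the test atom in
  \eqref{eqn:full} to $+\infty$.
\item[(b)] The resulting quantile is at least $q(R(Z^K))$. For $K\leq n$, this
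  is shown by splitting each of the two distributions into three parts and
  comparing the parts.
\item[(c)] The ``strange'' indices, those $j$ with $r_j>q(r)$, have total weight
  at most $\alpha$.
\item[(d)] By (a) and (b), noncoverage makes $K$ strange for $R(Z^K)$. One
  averages over $K$, replaces each $R(Z^k)$ by $R(Z)$ at a cost in total
  variation, and applies (c).
\end{enumerate}
We keep the averaging in (d). The threshold $q$ and steps (a)--(c) are replaced
by the single line \eqref{eqn:key} below.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For $r\in\R^{n+1}$, define the failure set
\[
B(r)=\Big\{k\in[n+1] : \wt\big(\{i: r_{\pi_k(i)}\geq r_k\}\big)\leq\alpha\Big\}.
\]
Data point $i$ occupies position $\pi_k(i)$ in $Z^k$, so
$R^{Y_{n+1},k}_i=R(Z^k)_{\pi_k(i)}$. Hence, by \eqref{eqn:quantile}, the
definition \eqref{eqn:full} says that
\begin{equation}\label{eqn:event}
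Y_{n+1}\notin\Ch_n(X_{n+1}) \iff K\in B\big(R(Z^K)\big).
\end{equation}

Every failure set $B=B(r)$ has weight at most $\alpha$. Indeed, if $B$ is
nonempty, choose $k\in B$ with $r_k$ smallest. Then
\begin{equation}\label{eqn:key}
\wt(B)\ \leq\ \wt\big(\pi_k(B)\big)\ \leq\
\wt\big(\{i: r_{\pi_k(i)}\geq r_k\}\big)\ \leq\ \alpha.
\end{equation}
The first step holds because $\pi_k$ either preserves $B$ or replaces its member
$k$ by $n+1$, which has the largest weight. The second holds because
$i\in\pi_k(B)$ gives $\pi_k(i)\in B$, and so $r_{\pi_k(i)}\geq r_k$. The third
is the statement that $k\in B$.

Since $K$ is independent of $Z$, we conclude that
\begin{align}
\PP{Y_{n+1}\notin\Ch_n(X_{n+1})}
&=\sum_{k=1}^{n+1}\wt_k\cdot\PP{k\in B(R(Z^k))}\label{eqn:exact}\\
&\leq\sum_{k=1}^{n+1}\wt_k\cdot\PP{k\in B(R(Z))}
+\sum_{k=1}^n\wt_k\cdot\dtv\big(R(Z),R(Z^k)\big).\notag
\end{align}
The first sum in the last line equals $\EE{\wt(B(R(Z)))}$, which is at most
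$\alpha$. \qed

\section{Discussion}

The original proof was already elementary, and most of its length goes into
reconciling the thresholds that belong to different swaps. The proof above shows
that they need not be reconciled, because the failure of one well-chosen swap
bounds the weight of all the failing swaps. Working with the exact event
\eqref{eqn:event} has a second benefit. The strange set only contains the
failure set, so it cannot bound coverage from above, whereas $B(r)$ serves for
both directions.

The one deterministic fact that remains, $\wt(B(r))\leq\alpha$, is itself a
special case of Theorem~\ref{thm:main}, so every proof must establish it in some
form. To see this, shift $r$ so that its entries are nonnegative, which does not
change $B(r)$. Take the constant data $Z_i=(i,0)$, and let $\alg$ return
$\muh(x)=\sum_j r_j\mathbf{1}\{x=x_j\}$ on input features $x_1,\dots,x_{n+1}$.
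Then $R(Z^k)=r$ for every $k$. The total variation terms vanish, and by
\eqref{eqn:exact} the probability of noncoverage is exactly $\wt(B(r))$.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $r$ have distinct entries. Since $\wt(B(r))\leq\alpha<1$, some index lies
outside $B(r)$. Following \citet[Appendix E.2]{barber2023conformal}, choose
$k\notin B(r)$ with $r_k$ largest. The set $U=\{j:r_j\geq r_k\}$ then satisfies
$U\setminus\{k\}\subseteq B(r)$, and
\[
\alpha\ <\ \wt\big(\pi_k(U)\big)\ \leq\ \wt\big(U\setminus\{k\}\big)+\wt_{n+1}
\ \leq\ \wt\big(B(r)\big)+\wt_{n+1}.
\]
The first step says that $k\notin B(r)$. The second holds because $\pi_k(U)$
consists of $U\setminus\{k\}$ and one more index, either $k$ or $n+1$.

The event $K=n+1$ has positive probability and is independent of $Z$, so the
hypothesis implies that $R(Z)$ has distinct entries almost surely. Thus
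$\EE{\wt(B(R(Z)))}>\alpha-\wt_{n+1}$. The right-hand side of \eqref{eqn:exact}
differs from this expectation by at most
$\sum_{k=1}^n\wt_k\cdot\dtv(R(Z),R(Z^k))$, which proves the theorem. \qed

\section{Huber-robustness}\label{app:huber}

The bound \eqref{eqn:key} also gives the split and full conformal part of
\citet[Theorem 6]{barber2023conformal}. Their bound is $\alpha/(1-\bar\eps)$,
with each $\eps_i$ below taken as small as possible. In the proof, one integral
replaces the three-case argument and induction for their Lemma 3. The integral
formula for a negative moment is classical \citep{chao1972negative}, and the
inequality of arithmetic and geometric means is used as in
\citet{hoeffding1963probability}.

\begin{theorem}\label{thm:huber}
Suppose that the output of $\alg$ depends neither on the tags nor on the order
of the data. Let $Z_1,\dots,Z_{n+1}$ be independent, with
$Z_{n+1}\sim\mathcal{D}$ and
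$Z_i\sim(1-\eps_i)\mathcal{D}+\eps_i\mathcal{D}_i$ for $i\leq n$, where
$\eps_i\in[0,1]$ and the distributions $\mathcal{D}_i$ are arbitrary. If
$W=\sum_{i=1}^n w_i>0$ and $\bar\eps=W^{-1}\sum_{i=1}^n w_i\eps_i<1$, then
\[
\PP{Y_{n+1}\notin\Ch_n(X_{n+1})}\leq
\alpha\cdot\frac{1-\bar\eps^{\,W+1}}{1-\bar\eps}\leq\frac{\alpha}{1-\bar\eps}.
\]
\end{theorem}

\begin{proof}
Generate the training data from independent
$\xi_i\sim\textnormal{Bernoulli}(1-\eps_i)$, drawing $Z_i$ from $\mathcal{D}$ if
$\xi_i=1$ and from $\mathcal{D}_i$ otherwise. Let
$I=\{i\leq n:\xi_i=1\}\cup\{n+1\}$. By symmetry of $\alg$, the residuals
$R^{y,k}_i$ do not depend on $k$, so \eqref{eqn:event} holds with any fixed $k$
in place of $K$. Given $I$, the sequences $Z^k$ and $Z$ have the same law for
each $k\in I$. Therefore
\[
\wt(I)\cdot\PPst{Y_{n+1}\notin\Ch_n(X_{n+1})}{I}
=\sum_{k\in I}\wt_k\cdot\PPst{k\in B(R(Z))}{I}\leq\alpha,
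\]
by \eqref{eqn:key}. It remains to bound the expectation of
$1/\wt(I)=(W+1)/(T+1)$, where $T=\sum_{i=1}^n w_i\xi_i$. For $u\in(0,1]$,
\[
\EE{u^T}=\prod_{i=1}^n\EE{(u^{\xi_i})^{w_i}}
\leq\prod_{i=1}^n\big(\eps_i+(1-\eps_i)u\big)^{w_i}
\leq\big(\bar\eps+(1-\bar\eps)u\big)^W.
\]
The first inequality is Jensen's, since $w_i\in[0,1]$, and the second is the
weighted inequality of arithmetic and geometric means. Integrating over $u$
gives
\[
\EE{\frac{W+1}{T+1}}=(W+1)\int_0^1\EE{u^T}\,\mathsf{d}u
\leq\frac{1-\bar\eps^{\,W+1}}{1-\bar\eps}.\qedhere
\]
\end{proof}

\end{document}
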